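# Simulation budgets for prequential scoring rule posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian reinforcement learning infers a simulator of the environment through a prequential scoring rule posterior. The score has no closed form, so each of the $T$ observed transitions receives an importance weight computed from $m$ fresh simulations. We ask how large $m$ must be when the weight may be any nonnegative function of the simulations and the observed state. For fixed $m$, we classify all weights whose mean defines a proper scoring rule. They are composite likelihoods of integer-valued features, and every informative continuous weight is inconsistent in some well-specified model. For growing budgets $m_T$, the energy score posterior can be recovered in total variation in all regular well-specified models if and only if $m_T\to\infty$, however slowly. Exponentiating the usual unbiased score estimate needs $m_T/\sqrt T\to\infty$. The same characterization holds for every strictly proper kernel score, and it singles these scores out: any other regular score needs a budget of order at least $\log T/\log\log T$. This order is attained.

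## 1 Introduction

Model-based reinforcement learning often describes the environment by a generative model that is easy to simulate but has no tractable likelihood. Sinha Roy et al. (2024) replace the negative log-likelihood by a prequential score, which is a sum of one-step scores along the trajectory. They give a Bernstein–von Mises theorem for the resulting posterior and sample it by sequential Monte Carlo (SMC). The theorem concerns the exact score. The experiments estimate the score from $m=10$ simulations.

An unbiased score estimate provides unbiased gradients, but its exponential is a biased importance weight. Pacchiardi and Dutta (2022) showed that the resulting pseudo-marginal target converges to the exact posterior as $m\to\infty$ for fixed data. Frazier et al. (2024) bounded the error by $O(1/m)$ and obtained the usual concentration rate when $m$ grows in proportion to the sample size. They also gave an exact sampler that uses gradients. Lu et al. (2026) propose a debiased pseudo-marginal method. In the first two of these works, one batch of simulations serves all observations. In a prequential score every transition has its own conditional law and its own batch, so the bias accumulates along the trajectory.

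For bounded kernel scores, the Poisson estimator (Beskos et al., 2006) removes the bias using a random, unbounded number of simulations. Truncating it gives a deterministic budget of order $\log T/\log\log T$. For the energy score on an unbounded space, no exact nonnegative weight exists (Section 2).

Our aim is *to determine how many simulations per transition a prequential posterior needs when the weight can be designed freely*. To our knowledge, this question has not been studied. The contributions are:

- A complete classification of the weights with a fixed budget that define a proper score.
- An explicit weight that recovers any kernel score posterior, including the energy score posterior, with any diverging budget.
- Lower bounds valid for all weights. A bounded budget never suffices, and a budget of $o(\log T/\log\log T)$ suffices only for kernel scores.

Section 2 defines weights and their targets. Section 3 treats fixed budgets, Section 4 treats growing budgets, and Section 5 discusses the scope of the results. Proofs are in the appendices.

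## 2 Prequential posteriors with simulated weights

The state space $\mathcal X\subseteq\mathbb R^d$ is closed, connected and not a single point. We write $Pf=\int f\,dP$, and $\mathcal P_f$ for the finitely supported distributions on $\mathcal X$.

**Scoring rules.** A score $S(P,y)$ has divergence $D(P,Q)=\mathbb E_{Y\sim Q}[S(P,Y)-S(Q,Y)]$. It is *proper* if $D\ge0$, and *strictly proper* if moreover $D(P,Q)>0$ for $P\ne Q$. A *kernel score* (Gneiting and Raftery, 2007) has the form

$$
S(P,y)=2\,\mathbb E\rho(X,y)-\mathbb E\rho(X,X')+c(y)=\|P\Phi-\Phi(y)\|^2+c(y). \tag{1}
$$

Here $X,X'\sim P$ are independent, and $\rho$ is continuous, symmetric, conditionally negative definite and zero on the diagonal. The second expression uses the theorem of Schoenberg (1938): these are exactly the kernels with $2\rho(x,x')=\|\Phi(x)-\Phi(x')\|^2$ for a continuous map $\Phi:\mathcal X\to\ell^2$. The energy score $S_E$ has $\rho(x,x')=\|x-x'\|$ and $c=0$.

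Given transitions $(s_t,a_t,s_{t+1})_{t\le T}$, put $P_{\theta,t}=P_\theta(\cdot\mid s_t,a_t)$. With the learning rate absorbed into $S$, the prequential posterior is

$$
\pi_T(\theta)\propto\pi(\theta)\exp\Big\{-\sum_{t=1}^T S(P_{\theta,t},s_{t+1})\Big\}.
$$

**Weights.** A *weight with budget $m\ge1$* is a Borel function $W:\mathcal X^m\times\mathcal X\to[0,\infty)$ with $W(y,\dots,y;y)>0$ for every $y$. Its mean is

$$
L(P,y)=\mathbb E\,W(X_1,\dots,X_m;y),\qquad X_i\overset{\text{iid}}{\sim}P .
$$

Suppose that fresh simulations are drawn for each transition and each parameter value. Importance sampling, the reweighting steps of SMC and pseudo-marginal MCMC (Andrieu and Roberts, 2009) then have the target

$$
\pi_T^W(\theta)\propto\pi(\theta)\prod_{t=1}^T L(P_{\theta,t},s_{t+1}).
$$

This is the prequential posterior of the score $-\log L$. We call $W$ *proper* if this score is proper on $\mathcal P_f$. Procedures that stop before $m$ draws, or use additional fresh randomness, are covered by averaging out that randomness. A weight may depend on $S$ and $T$, but not on the model or on $\theta$.

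**Example.** For $m\geq2$, the *plug-in weight* exponentiates the estimator used by Sinha Roy et al. (2024):

$$
W=e^{-\hat S_E},\qquad \hat S_E=\frac2m\sum_{i}\|X_i-y\|-\frac1{m(m-1)}\sum_{i\ne j}\|X_i-X_j\|. \tag{2}
$$

If $\mathcal X$ is unbounded, no nonnegative estimator has mean $e^{-S_E(P,y)}$ for all $P\in\mathcal P_f$, even with a random finite number of simulations. The argument is that of Jacob and Thiery (2015). Under $P=\delta_y$, there is an $n$ such that runs with at most $n$ draws contribute some $b>0$ to the mean. Under $P=(\delta_y+\delta_x)/2$ the mean is then at least $2^{-n}b$. But $e^{-S_E(P,y)}=e^{-\|x-y\|/2}$, which can be arbitrarily small.

## 3 Fixed simulation budgets

Although $L$ cannot equal $e^{-S_E}$, one might hope that it still defines a proper score. Our first result describes every way in which this can happen.

**Theorem 1 (Classification).** *A weight with budget $m$ is proper if and only if there are Borel functions $h_j:\mathcal X\to\{0,1,\dots,m\}$, $j\in J$, with $\sum_j h_j\equiv m$, and a function $\lambda>0$, such that for all $P$ and $y$,*

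$$
L(P,y)=\lambda(y)\prod_{j\in J}(Ph_j)^{h_j(y)}. \tag{3}
$$

The proof is in Appendix A.1. The set $J$ may be infinite, since at most $m$ exponents are nonzero at each $y$. For finite $J$, we can realize (3) by giving $h_j(y)$ of the simulations to feature $j$ and setting

$$
W=\prod_{j\in J}\ \prod_{i=1}^{h_j(y)}\frac{h_j(X_{j,i})}{h_j(y)}. \tag{4}
$$

In (3), the coefficients of the linear forms reappear as exponents. Such products are known as Horn uniformizations (Kapranov, 1991), and they describe models with a rational maximum likelihood estimator (Huh, 2014; Duarte et al., 2021). The divisibility step in our proof comes from this circle of ideas. Frongillo et al. (2022) solved the additive analogue of our problem, in which the score itself is an expectation over $m$ draws. There every proper polynomial score of degree at most $m$ is available.

**Example.** For $m=1$, the $h_j$ are the indicators of a partition and $L$ is a histogram likelihood. For $m=3$, take $h_1=1+\mathbf 1_A$ and $h_2=2-\mathbf 1_A$, and let $p=P(A)$. Then $L$ is proportional to $(1+p)^2(2-p)$ if $y\in A$, and to $(1+p)(2-p)^2$ otherwise. This weight never vanishes.

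**Corollary 2.**

1. *Suppose $W$ is continuous in the simulations and $L$ depends on $P$. Then there is a well-specified model with two parameter values in which $\pi_T^W$ concentrates almost surely on the wrong value.*
2. *Suppose $W$ is proper and some distribution $Q$ has $L(Q,y)>0$ for all $y$. Then $L$ depends on $P$ only through the probabilities of the cells of a fixed countable partition. In particular, $-\log L$ is not strictly proper.*

The proof is in Appendix A.2. Part 1 applies to (2) for every $m$ and every learning rate, and to every informative continuous correction of it. It also covers the smooth kernels of approximate Bayesian computation (ABC), whose asymptotic bias was studied by Dean et al. (2014).

## 4 Growing simulation budgets

Fix $x_0\in\mathcal X$ and let $V(x)=1+\|x\|+D(\delta_x,\delta_{x_0})$. For a signed measure $\nu$, write $\|\nu\|_V=\int V\,d|\nu|$. We consider experiments that satisfy the following assumptions.

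- **A1** The parameter space $\Theta\subset\mathbb R^p$ is compact and convex, with $\theta^*$ in its interior. The prior density is bounded, and is bounded away from zero near $\theta^*$.
- **A2** The map $\theta\mapsto P_\theta(\cdot\mid s,a)$ is three times continuously differentiable in $\|\cdot\|_V$, with derivatives of orders $0$ to $3$ bounded by $B(s,a)$. The variables $G_t=(B(s_t,a_t)+V(s_{t+1}))^2$ have uniformly bounded second moments.
- **A3** Given the past and $a_t$, the state $s_{t+1}$ has law $P_{\theta^*,t}$. The policy may be adaptive and may depend on $T$. For some $c_0>0$, with probability tending to one,
$$
\sum_{t\le T}D(P_{\theta,t},P_{\theta^*,t})\ge c_0T\|\theta-\theta^*\|^2\quad\text{for all }\theta\in\Theta .
$$

Weights $(W_T)$ *recover* the posterior of $S$ if $\|\pi_T^{W_T}-\pi_T\|_{TV}\to0$ in probability in every such experiment. Any Gaussian approximation to $\pi_T$ in total variation then carries over to $\pi_T^{W_T}$. Budgets $(m_T)$ *suffice* for $S$ if some weights with these budgets recover its posterior.

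### 4.1 Kernel scores

Let $S$ be as in (1), translated so that $\Phi(x_0)=0$, and fix an integer $l\ge2$. For $j\le l$, obtain $\psi_j(x)$ by clipping the coordinate $\Phi_j(x)$ to $[-l,l]$ and rounding it towards zero to a multiple of $l^{-2}$. Put $\psi_j=0$ for $j>l$. The functions

$$
h_j^{\pm}=l^4\pm l^2\psi_j,\qquad j=1,\dots,l,
$$

take positive integer values and sum to $2l^5$. Let $W^{(l)}$ be the corresponding weight (4). It is proper by Theorem 1.

**Theorem 3 (Any diverging budget suffices).** *Let $S$ be a kernel score, let $m_T\to\infty$, and put $l_T=\lfloor(m_T/2)^{1/5}\rfloor$. Then the weights $W^{(l_T)}$ recover the posterior of $S$. Moreover, whenever $PV<\infty$,*

$$
\limsup_{l\to\infty}\ \sup_y\frac{\mathbb E[(W^{(l)})^2]}{(\mathbb EW^{(l)})^2}\le \exp\{2\,\mathbb E\rho(X,X')\}.
$$

The proof is in Appendix B.1. It requires no relation between $m_T$ and $T$, for the following reason. A generic error of size $\varepsilon$ in the score moves the centre of the posterior by order $\varepsilon$, which is acceptable only if $\varepsilon=o(T^{-1/2})$. Rounding the features keeps the score exactly proper. The gradient of the error is then a martingale difference at $\theta^*$, and the centre moves only by order $\varepsilon T^{-1/2}$.

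### 4.2 Lower bounds

For the lower bounds we impose a regularity condition on the score.

- **A4** For every $r$, the function $S(\sum_{i\le r}p_i\delta_{x_i},y)$ and its derivatives in $p$ up to order three are finite and jointly continuous in $(p,x_1,\dots,x_r,y)$, with $p$ in the closed simplex. For each finite $F\subset\mathcal X$ there is $c_F>0$ such that $D(P,Q)\ge c_F\|P-Q\|_{TV}^2$ for all $P,Q$ supported on $F$.

Every strictly proper kernel score satisfies A4, because its divergence on $F$ is a positive definite quadratic form in $P-Q$.

**Theorem 4 (Budget gap).** *Suppose that $S$ satisfies A4 and that $(m_T)$ suffices for $S$. Then $m_T\to\infty$. If $S$ does not agree on $\mathcal P_f$ with a kernel score, then*

$$
\liminf_{T\to\infty}\frac{m_T\log\log T}{\log T}>0 .
$$

The proof is in Appendices C.1–C.3. Along a line of distributions, $L$ is a polynomial of degree at most $m_T$. Below the stated order, recovering the posterior forces its zeros to be nearly real or very distant. We then follow the classical Laguerre–Pólya argument for limits of polynomials with real zeros (Levin, 1980, Chapter VIII). Connectedness of $\mathcal X$ removes the remaining zeros, and only a quadratic score is left.

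By Theorems 3 and 4, *budgets suffice for a strictly proper kernel score if and only if they diverge*. The next two results show that the gap has the right order and that the choice of weight matters. They are proved in Appendices B.2 and C.4.

**Proposition 5.** *There is a score that satisfies A4, is not a kernel score on $\mathcal P_f$, and for which budgets $m_T=O(\log T/\log\log T)$ suffice.*

**Proposition 6.** *If the plug-in weights (2) recover the energy score posterior, then $m_T/\sqrt T\to\infty$.*

## 5 Conclusion

With a fixed budget, the only proper weights are composite likelihoods of integer-valued features. Rounding a kernel's feature map produces such weights, and they recover the kernel score posterior with any diverging budget. No other regular score has this property. This gives a new reason to use the energy score in generalized Bayesian reinforcement learning.

The results concern the distribution defined by the weights, and do not bound the cost of sampling it. In Theorem 3 the relative variance is bounded per transition, but it can grow exponentially over a trajectory. Averaging independent copies reduces it without changing the target. Theorem 3 also assumes a well-specified model.

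The lower bounds do not cover gradient moves, signed weights, or randomness shared by all parameter values, as in common random numbers (McFadden, 1989) and noisy ABC (Fearnhead and Prangle, 2012). In particular, they do not show that the full sampler of Sinha Roy et al. (2024), which includes Langevin moves, is inconsistent.

## Appendix A. Proofs related to fixed budgets

### A.1 Proof of Theorem 1

Suppose (3) holds and $P,Q\in\mathcal P_f$. The divergence of $-\log L$ is $\sum_jQh_j\log(Qh_j/Ph_j)$. This is nonnegative by Gibbs' inequality, since $\sum_jPh_j=\sum_jQh_j=m$.

Conversely, suppose $W$ is proper.

**Step 1: a finite set of states.** Fix a finite $F\subset\mathcal X$. For $y\in F$, let

$$
L_y(p)=\sum_{x\in F^m}W(x;y)\,p_{x_1}\cdots p_{x_m},\qquad p\in\mathbb R^F .
$$

This polynomial is homogeneous of degree $m$ and positive on the open orthant. Write $|p|=\sum_xp_x$ and fix $q$ in that orthant. The function

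$$
p\mapsto\sum_yq_y\log L_y(p)-m|q|\log|p|
$$

is invariant under scaling, so by propriety it is maximal at $p=q$. Differentiating gives

$$
\sum_{y\in F}q_y\frac{\partial_xL_y(q)}{L_y(q)}=m\qquad\text{for every }x\in F. \tag{5}
$$

This holds on an open set, so it is an identity of rational functions.

Factor $L_y=\lambda_y\prod_jf_j^{h_j(y)}$ over $\mathbb R$. Here the $f_j$ are irreducible and pairwise non-proportional, and each divides some $L_y$. Let $\ell_j(q)=\sum_yh_j(y)q_y$, which is a nonzero linear form. Then (5) reads $\sum_j\ell_j\,\partial_xf_j/f_j=m$. Clearing denominators shows that $f_j$ divides $\ell_j\,\partial_xf_j\prod_{i\ne j}f_i$.

Choose $x$ with $\partial_xf_j\ne0$. The prime $f_j$ divides neither $\partial_xf_j$, which has lower degree, nor any other $f_i$. So $f_j$ divides $\ell_j$ and is proportional to it. This proves (3) on $F$, and comparing degrees gives $\sum_jh_j\equiv m$.

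**Step 2: gluing.** Fix $y$. For each finite $F\ni y$, Step 1 gives

$$
L(P,y)=L(\delta_y,y)\prod_{g\in\mathcal G_{y,F}}Pg\qquad\text{for $P$ supported on }F,
$$

where $\mathcal G_{y,F}$ is a multiset of $m$ functions on $F$ with $g(y)=1$. Their values are ratios $i/k$ of integers with $0\le i\le m$ and $1\le k\le m$. By unique factorization, $\mathcal G_{y,F'}$ restricts to $\mathcal G_{y,F}$ when $F\subseteq F'$.

Choose $F_y$ to maximize the number of distinct members. Among sets containing $F_y$, restriction is a bijection on distinct members and preserves multiplicities. The multisets therefore glue to a multiset $\mathcal G_y$ of $m$ functions on $\mathcal X$.

Let $J$ be the set of proportionality classes in $\bigcup_y\mathcal G_y$, and let $h_j(y)$ count the members of $\mathcal G_y$ in class $j$. Then $\sum_jh_j\equiv m$. Take $g\in\mathcal G_y$ in class $j$, and any $z\in\mathcal X$. Choose a finite $F\ni y,z$ on which non-proportional members of $\mathcal G_y\cup\mathcal G_z$ remain non-proportional. The linear form defined by $g|_F$ has multiplicity $h_j(y)$ in $L_y$ and $h_j(z)$ in $L_z$. By Step 1 its coefficients are proportional to these multiplicities, so $g(z)=h_j(z)/h_j(y)$. This proves (3) on $\mathcal P_f$.

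**Step 3: general $P$.** Let $\bar W$ be the symmetrization of $W$ in the simulations, and write $\mathcal G_y=\{g_1,\dots,g_m\}$. A homogeneous polynomial determines its symmetric coefficients, so

$$
\bar W(x_1,\dots,x_m;y)=\frac{L(\delta_y,y)}{m!}\sum_{\sigma}\prod_{i=1}^m g_i(x_{\sigma(i)}), \tag{6}
$$

where $\sigma$ ranges over permutations. In particular, $\bar W(\cdot\,;y)$ takes finitely many values.

For $x\notin F_y$, the value $g_i(x)$ is determined by the coefficients of $L_y$ on $F_y\cup\{x\}$. These are finitely many Borel functions of $x$, each with finitely many values. Hence $g_i$ is Borel, and so is each $h_j$. Integrating (6) gives (3) for every $P$. ∎

### A.2 Proof of Corollary 2

1\. If $W$ were proper, then by (6) the continuous function $\bar W(\cdot\,;y)$ would take finitely many values on the connected set $\mathcal X^m$. It would be constant, and $L$ would not depend on $P$. So there are $P,Q\in\mathcal P_f$ with $\mathbb E_Q\log L(P,Y)>\mathbb E_Q\log L(Q,Y)$. Take the model $\{P,Q\}$ with the uniform prior, and draw the states independently from $Q$. By the strong law of large numbers, the log odds of $P$ under $\pi_T^W$ tend to $+\infty$.

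2\. Discard any $h_j$ that vanish identically. By (3), each remaining one has $Qh_j>0$. Every finite sum of these numbers is at most $m$, so $J$ is countable. The vector $(h_j(y))_j$ has finite support and integer entries, so it takes countably many values. Its level sets form the required partition. As $\mathcal X$ is uncountable, some cell contains two points, and their point masses receive identical scores. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Theorem 3

We may take $c=0$ in (1). Note that $V(x)=1+\|x\|+\|\Phi(x)\|^2$.

**Step 1: approximation of the features.** Put

$$
\varepsilon_l=l^{-2}+\sup_x\frac{\|\psi(x)-\Phi(x)\|}{V(x)} .
$$

Each $\psi_j$ lies between $0$ and $\Phi_j$, so both $\|\psi\|$ and $\|\psi-\Phi\|$ are at most $\|\Phi\|$. Also $\|\Phi(x)\|/V(x)\le(1+\|x\|)^{-1/2}$, which is small outside a large compact set. On any compact set, for large $l$,

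$$
\|\psi-\Phi\|^2\le l^{-3}+\sum_{j>l}\Phi_j^2 ,
$$

and this tends to zero uniformly by Dini's theorem. Hence $\varepsilon_l\to0$. For every signed measure $\nu$,

$$
\|\nu\psi\|\le\|\nu\|_V,\qquad \|\nu\Phi\|\le\|\nu\|_V,\qquad\|\nu\psi-\nu\Phi\|\le\varepsilon_l\|\nu\|_V. \tag{7}
$$

**Step 2: comparison of the scores.** Let $S_l=-\log L$ for the weight $W^{(l)}$, and put $\mu_j=P\psi_j$. Up to a function of $y$,

$$
S_l(P,y)=-\sum_{j\le l}\sum_{\pm}\big(l^4\pm l^2\psi_j(y)\big)\log(l^2\pm\mu_j).
$$

Its derivative in $\mu_j$ is $2\omega(\mu_j)e_j$, where $e_j=\mu_j-\psi_j(y)$ and $\omega(\mu)=(1-\mu^2/l^4)^{-1}$. For $P=P_{\theta,t}$ and $y=s_{t+1}$, the derivatives in $\theta$ are therefore

$$
\begin{aligned}
\partial_iS_l&=2\sum_j\omega(\mu_j)\,e_j\,\partial_i\mu_j,\\
\partial_{ik}S_l&=2\sum_j\Big[\big(\omega(\mu_j)+\omega'(\mu_j)e_j\big)\partial_i\mu_j\,\partial_k\mu_j+\omega(\mu_j)\,e_j\,\partial_{ik}\mu_j\Big].
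\end{aligned}\tag{8}
$$

The derivatives of $S$ have the same form, with $\omega\equiv1$ and $\Phi$ in place of $\psi$. Since $|\mu_j|\le l$ and $|e_j|\le2l$, we have $|\omega(\mu_j)-1|\le2l^{-2}$ and $|\omega'(\mu_j)e_j|\le8l^{-2}$. Let

$$
\Delta_t(\theta)=S_l(P_{\theta,t},s_{t+1})-S(P_{\theta,t},s_{t+1}).
$$

By (7), (8) and the Cauchy–Schwarz inequality,

$$
\sup_\theta\big(\|\nabla\Delta_t\|+\|\nabla^2\Delta_t\|\big)\le C\varepsilon_lG_t .
$$

At $\theta^*$, each $e_j$ has conditional mean zero given the past and $a_t$, and so does its analogue for $\Phi$. Thus $\nabla\Delta_t(\theta^*)$ is a martingale difference, and by A2 its sum over $t\le T$ is $O_P(\varepsilon_l\sqrt T)$.

Now take $l=l_T$ and $\eta=\sqrt T(\theta-\theta^*)$. Define $\Lambda_T(\eta)=\sum_t[\Delta_t(\theta)-\Delta_t(\theta^*)]$. Taylor's theorem gives, simultaneously for all $\theta\in\Theta$,

$$
|\Lambda_T(\eta)|\le\gamma_T(1+\|\eta\|^2),\qquad\gamma_T=O_P(\varepsilon_{l_T}). \tag{9}
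$$

**Step 3: tails of the exact posterior.** The prequential score at $\theta$ minus its value at $\theta^*$ equals

$$
U_T=\sum_tD(P_{\theta,t},P_{\theta^*,t})+\mathcal M_T(\theta),
$$

where

$$
\mathcal M_T(\theta)=2\sum_t\big\langle(P_{\theta,t}-P_{\theta^*,t})\Phi,\ P_{\theta^*,t}\Phi-\Phi(s_{t+1})\big\rangle .
$$

At each fixed $\theta$, the gradient and Hessian of $\mathcal M_T$ are sums of martingale differences with bounded second moments. They are therefore $O_P(\sqrt T)$. The function $T^{-1}\nabla^2\mathcal M_T$ is Lipschitz with constant $CT^{-1}\sum_tG_t=O_P(1)$. Covering $\Theta$ by finite nets gives $\sup_\theta\|\nabla^2\mathcal M_T\|=o_P(T)$. Since $\mathcal M_T(\theta^*)=0$, we obtain, uniformly in $\theta$,

$$
|\mathcal M_T(\theta)|\le O_P(1)\|\eta\|+o_P(1)\|\eta\|^2 .
$$

By A3, with probability tending to one, $U_T\ge\frac{c_0}{2}\|\eta\|^2-O_P(1)$ for all $\theta$. Also $U_T\le O_P(1)$ uniformly on $\|\eta\|\le1$, because $D(P_{\theta,t},P_{\theta^*,t})\le CG_t\|\theta-\theta^*\|^2$. By A1, the density $q_T$ of $\eta$ under $\pi_T$ then satisfies

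$$
q_T(\eta)\le O_P(1)\,e^{-c_0\|\eta\|^2/2}.
$$

**Step 4: total variation.** Under $\pi_T^W$, the density of $\eta$ is proportional to $q_Te^{-\Lambda_T}$. With probability tending to one, $\gamma_T\le c_0/4$. Then (9) and the inequality $|e^x-1|\le|x|e^{|x|}$ give

$$
\int q_T\,|e^{-\Lambda_T}-1|\,d\eta\le O_P(1)\,\gamma_T\int(1+\|\eta\|^2)e^{-c_0\|\eta\|^2/4}\,d\eta=O_P(\varepsilon_{l_T}).
$$

The normalizing constant is thus $1+O_P(\varepsilon_{l_T})$, and the total variation distance is $O_P(\varepsilon_{l_T})$, which tends to zero.

**Step 5: variance.** The factors in (4) are independent. For each $j$ there are $2l^4$ of them, and each has relative variance at most $l^4\operatorname{Var}_P\psi_j/(l^4-l^3)^2$. Hence

$$
\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\exp\Big\{2(1-1/l)^{-2}\sum_j\operatorname{Var}_P\psi_j\Big\}.
$$

By dominated convergence, the sum tends to $\sum_j\operatorname{Var}_P\Phi_j=\mathbb E\rho(X,X')$. ∎

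### B.2 Proof of Proposition 5

Let $\rho(x,x')=1-e^{-\|x-x'\|^2}$, and let $\varphi:\mathcal X\to[0,1]$ be continuous and nonconstant. Define

$$
S(P,y)=2\,\mathbb E\rho(X,y)-\mathbb E\rho(X,X')+2(P\varphi)^3-3(P\varphi)^2\varphi(y).
$$

The last two terms add $(P\varphi-Q\varphi)^2(2P\varphi+Q\varphi)\ge0$ to the divergence of the strictly proper Gaussian kernel score. So A4 holds. The score is cubic in $P$, so it is not a kernel score.

We use the truncated series behind the Poisson estimator. The score has an unbiased estimate with values in $[-4,4]$ based on three simulations. With independent copies $\hat S_1,\dots,\hat S_K$, put

$$
W=\sum_{k=0}^K\frac1{k!}\prod_{i\le k}(4-\hat S_i).
$$

Its mean is

$$
L=\sum_{k=0}^K\frac{(4-S)^k}{k!}=e^{4-S}(1-\epsilon),\qquad0\le\epsilon\le\frac{8^{K+1}}{(K+1)!}.
$$

For $K=\lceil2\log T/\log\log T\rceil$, the last bound is $T^{-2+o(1)}$. The ratio of the two posterior densities therefore tends to one uniformly. The budget is $3K$. ∎

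## Appendix C. Proofs of the lower bounds

Throughout this appendix, $S$ satisfies A4.

### C.1 Line experiments

Take distinct points $x_1,\dots,x_r$. Take real affine functions $p_1,\dots,p_r$ that are positive on $[0,1]$, sum to one and are not all constant. Their slopes are at most one in absolute value. The associated *line experiment* has $\Theta=[0,1]$, the uniform prior, and transition law

$$
P_\theta=\sum_ip_i(\theta)\delta_{x_i}
$$

regardless of state and action. By A4, it satisfies A1–A3 for every $\theta^*\in(0,1)$.

Given weights $W_T$ with means $L_T$, the function $L_{T,i}(\theta)=L_T(P_\theta,x_i)$ is a polynomial of degree at most $m_T$ that is positive on $[0,1]$. Put

$$
u_{T,i}=\frac{L_{T,i}'}{L_{T,i}},\qquad v_i(\theta)=-\frac{d}{d\theta}S(P_\theta,x_i),\qquad R_T=\sum_ip_i\,u_{T,i}.
$$

Propriety of $S$ gives $\sum_ip_iv_i\equiv0$.

**Lemma 7.** *Fix $\theta^*\in(0,1)$. Suppose that, along a sequence of values of $T$, we have $\|\pi_T^{W_T}-\pi_T\|_{TV}\to0$ in probability and*

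$$
\max_i\sup_{|\theta-\theta^*|\le T^{-1/2}}|u_{T,i}''(\theta)|=o(\sqrt T).
$$

*Then along that sequence $u_{T,i}(\theta^*)\to v_i(\theta^*)$ for all $i$, and $\sqrt T\,R_T(\theta^*)\to0$.*

*Proof.* Let $n_i$ count the observations equal to $x_i$. Put $\xi_i=(n_i-Tp_i(\theta^*))/\sqrt T$ and $\theta=\theta^*+\eta/\sqrt T$. The prequential score at $\theta$ minus its value at $\theta^*$ is $TD(P_\theta,P_{\theta^*})+O(\|\xi\|\,|\eta|)$. By A4, the first term lies between $c\eta^2$ and $C\eta^2$. So on $[-1,1]$ the posterior density of $\eta$ is bounded below by $1/O_P(1)$.

Let $H_T(\eta)$ be the logarithm of the density ratio $\pi_T^{W_T}/\pi_T$. It follows that $\int_{-1}^1|e^{H_T}-1|\,d\eta\to0$ in probability. Put $e_i=u_{T,i}(\theta^*)-v_i(\theta^*)$, which is deterministic. By Taylor's theorem, uniformly on $[-1,1]$,

$$
H_T(\eta)=b_0+b_1\eta+b_2\eta^2+o(1),
$$

where

$$
b_1=\frac1{\sqrt T}\sum_in_ie_i=\sqrt T\,R_T(\theta^*)+\sum_i\xi_ie_i .
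$$

If quadratics tend to zero in measure on an interval, their coefficients tend to zero. Hence $b_1\to0$ in probability.

Let $\tilde e_i=e_i-R_T(\theta^*)$. Then $\sum_ip_i(\theta^*)\tilde e_i=0$ and $\sum_i\xi_ie_i=\sum_i\xi_i\tilde e_i$. Suppose $\tilde e\not\to0$. Along a subsequence, $\|\tilde e\|$ is bounded below and $\tilde e/\|\tilde e\|$ converges to a nonconstant vector. By the central limit theorem, $b_1/\|\tilde e\|$ is then a deterministic shift of a variable with a nondegenerate normal limit. This contradicts $b_1\to0$. So $\tilde e\to0$, which gives $\sqrt TR_T(\theta^*)\to0$ and then $e\to0$. ∎

### C.2 Extension to an entire function

**Lemma 8.** *Suppose $(W_T)$ recover the posterior of $S$, and $m_T=o(\log T/\log\log T)$ along a subsequence. Then in every line experiment, each function*

$$
f_i(\theta)=\exp\{S(P_0,x_i)-S(P_\theta,x_i)\}
$$

*extends to an entire function with $|f_i(z)|\le e^{C(|z|+|z|^2)}$. The constant $C$ depends only on a lower bound $\kappa>0$ for the functions $p_j$ on $[0,1]$ and an upper bound for $\|v_i\|_{C^1[0,1]}$. If $m_T$ is bounded along the subsequence, then $f_i$ is a polynomial.*

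*Proof.* We work along the subsequence, with $T$ large. Put $N=\log T$ and $M=rm_T$. Then $M=o(N/\log N)$, so $N^{O(M)}=T^{o(1)}$. Let $Z_i$ be the multiset of complex zeros of $L_{T,i}$, and let $Z$ be the multiset union of the $Z_i$. Then $|Z|\le M$ and

$$
u_{T,i}(z)=\sum_{\zeta\in Z_i}\frac1{z-\zeta}.
$$

**Step 1: convergence on $[0,1]$.** Call $\theta$ *good at time $T$* if $\operatorname{dist}(\theta,Z)\ge N^{-2}$. The other points of $[0,1]$ have measure at most $2MN^{-2}\to0$. Within distance $T^{-1/2}$ of a good point, $|u_{T,i}''|\le16MN^6=o(\sqrt T)$.

For each fixed $\theta\in(0,1)$, Lemma 7 therefore applies along the times at which $\theta$ is good. Thus $u_{T,i}\to v_i$ and $\sqrt TR_T\to0$ in Lebesgue measure on $[0,1]$. Pass to a further subsequence on which these limits hold almost everywhere.

**Step 2: $R_T$ is small on a large region.** We have $|R_T|\le T^{-1/2}$ on a subset of $[0,1]$ of measure at least $1/2$. That subset contains points $\theta_0,\dots,\theta_M$ at mutual distances at least $N^{-2}$. The function $R_T(z)\prod_{\zeta\in Z}(z-\zeta)$ is a polynomial of degree at most $M$, so Lagrange interpolation gives

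$$
R_T(z)=\sum_{k=0}^MR_T(\theta_k)\prod_{\zeta\in Z}\frac{\theta_k-\zeta}{z-\zeta}\prod_{k'\ne k}\frac{z-\theta_{k'}}{\theta_k-\theta_{k'}} .
$$

Suppose $|z|\le2N$ and $\operatorname{dist}(z,Z)\ge N^{-4}$. Using $|\theta_k-\zeta|\le|z-\zeta|+3N$, we obtain

$$
|R_T(z)|\le(M+1)\,T^{-1/2}(1+3N^5)^M(3N^3)^M\le T^{-1/3}. \tag{10}
$$

**Step 3: location of the zeros.** Take $\zeta\in Z$ with $|\zeta|\le N$, and consider circles centred at $\zeta$. The radii for which the circle passes within $N^{-4}$ of $Z$ have measure at most $2MN^{-4}<N^{-2}$. So (10) holds on some such circle of radius at most $N^{-2}$.

Let $k_i$ be the number of elements of $Z_i$ inside that circle, and let $k=\sum_ik_i\ge1$. Each such element $\zeta'$ contributes the residue $p_i(\zeta')$ to $R_T$. By the residue theorem, these contributions have a sum of modulus at most $N^{-2}$. Since $|p_i(\zeta')-p_i(\zeta)|\le N^{-2}$, the real affine function $\ell=\sum_i(k_i/k)p_i$ satisfies

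$$
|\ell(\zeta)|\le2N^{-2},\qquad\kappa\le\ell\le1\ \text{ on }[0,1].
$$

Its slope $\beta$ therefore satisfies $0<|\beta|\le1$. Uniformly in $\theta\in[0,1]$ and in $\zeta$,

$$
\frac1{\theta-\zeta}=\frac{\beta}{\ell(\theta)-\ell(\zeta)}=\frac{\beta}{\ell(\theta)}\,(1+o(1)).
$$

In particular $|\theta-\zeta|^{-1}\le2|\beta|/\kappa$, and the real part of $(\theta-\zeta)^{-1}(\theta'-\zeta)^{-1}$ is at least $\beta^2/2$. Applying the first bound also at $\theta=0$, we conclude that for all $\theta,\theta'\in[0,1]$,

$$
|\theta-\zeta|\ge\frac\kappa2,\qquad\operatorname{Re}\frac1{(\theta-\zeta)(\theta'-\zeta)}\ge\frac{\kappa^2}{8|\zeta|^2}. \tag{11}
$$

**Step 4: compactness.** Choose $\theta\ne\theta'$ at which $u_{T,i}\to v_i$. Then

$$
\sum_{\zeta\in Z_i}\frac1{(\theta-\zeta)(\theta'-\zeta)}=\frac{u_{T,i}(\theta)-u_{T,i}(\theta')}{\theta'-\theta}
$$

has a limit of modulus at most $\|v_i'\|_\infty$. Zeros with $|\zeta|>N$ contribute $O(M/N^2)=o(1)$, both to this sum and to $\sum|\zeta|^{-2}$. By (11),

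$$
\limsup_T\sum_{\zeta\in Z_i}|\zeta|^{-2}\le\frac{8\|v_i'\|_\infty}{\kappa^2}.
$$

Every zero satisfies $|\zeta|\le(1+2/\kappa)|\theta-\zeta|$. Hence

$$
|u_{T,i}(0)|\le|u_{T,i}(\theta)|+(1+2/\kappa)\sum_{\zeta\in Z_i}|\zeta|^{-2}
$$

is also bounded. Now write

$$
\frac{L_{T,i}(z)}{L_{T,i}(0)}=e^{u_{T,i}(0)z}\prod_{\zeta\in Z_i}\Big(1-\frac z\zeta\Big)e^{z/\zeta}.
$$

Since $|(1-w)e^w|\le e^{|w|^2/2}$ for complex $w$, these polynomials are bounded by $e^{C(|z|+|z|^2)}$, with $C$ as in the statement.

By Montel's theorem, a subsequence converges locally uniformly to an entire function $f$ with the same bound. We have $f(0)=1$. Also $f'=v_if$ almost everywhere on $[0,1]$, and hence everywhere on it by continuity. So $f=f_i$ on $[0,1]$. If the degrees are bounded, the limit is a polynomial. ∎

**Lemma 9.** *Under the hypotheses of Lemma 8, the functions $f_i$ have no complex zeros.*

*Proof.* Keep $p_1,\dots,p_r$ fixed, let $x=(x_1,\dots,x_r)$ range over $\mathcal X^r$, and write $f_{i,x}$ for $f_i$. If some points coincide, merge them. This gives either a line experiment with the same lower bound $\kappa$, or a constant family $P_\theta$, for which $f_{i,x}\equiv1$. Thus every $f_{i,x}$ is entire.

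By A4, the constant in Lemma 8 is locally bounded in $x$, and $f_{i,x}(\theta)$ is continuous in $x$ for $\theta\in[0,1]$. By Vitali's theorem, $x\mapsto f_{i,x}$ is continuous for locally uniform convergence on $\mathbb C$.

The identity $\sum_ip_if_{i,x}'/f_{i,x}=0$ holds on $[0,1]$, so it holds as an identity of meromorphic functions. Suppose $\zeta$ is a zero of order $k$ of $g_x=\prod_if_{i,x}$. Taking residues gives $\sum_ik_ip_i(\zeta)=0$, where the $k_i$ are nonnegative integers with sum $k$. Each affine function $\sum_ik_ip_i$ is positive on $[0,1]$ and so has at most one root. All zeros of order at most $k$ therefore lie in a finite set $E_k$ that does not depend on $x$.

Fix $\zeta$. The set $A=\{x:g_x(\zeta)=0\}$ is closed. To see that it is open, let $\zeta$ be a zero of order $k$ of $g_x$. Take a closed disc around $\zeta$ that contains no other zero of $g_x$ and no other point of $E_k$. For $x'$ near $x$, Hurwitz's theorem gives exactly $k$ zeros of $g_{x'}$ in the disc, counted with multiplicity. They lie in $E_k$, so they equal $\zeta$.

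The set $A$ misses the points $(y,\dots,y)$, where $g_x\equiv1$. Since $\mathcal X^r$ is connected, $A$ is empty. ∎

### C.3 Proof of Theorem 4

Suppose first that $m_T$ has a bounded subsequence. By Lemmas 8 and 9, each $f_i$ is a polynomial without zeros and is therefore constant. Then $D(P_1,P_0)=0$ in every line experiment, which contradicts A4. Hence $m_T\to\infty$.

Now suppose that $\liminf_T m_T\log\log T/\log T=0$. We show that $S$ is a kernel score on $\mathcal P_f$. By the same lemmas, each $f_i$ is a zero-free entire function of order at most two. By Hadamard's factorization theorem, $S(P_\theta,x_i)$ is a polynomial of degree at most two in $\theta$.

Fix a finite set $F$ and $y\in F$. The function $p\mapsto S(p,y)$ is $C^3$ and has degree at most two on every segment in the open simplex over $F$. Its third derivative therefore vanishes, and it is a polynomial of degree at most two on the closed simplex.

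Subtract $c(y)=S(\delta_y,y)$ from the score, and let $\mathcal H(p)=\sum_yp_yS(p,y)$. This polynomial has degree at most three and vanishes at the vertices. By propriety, $q\mapsto\sum_yq_yS(p,y)-\mathcal H(q)$ is nonnegative and vanishes at $q=p$. For interior $p$, and then for all $p$ by continuity, this gives

$$
S(p,y)=\mathcal H(p)+\nabla\mathcal H(p)\cdot(\delta_y-p). \tag{12}
$$

In affine coordinates on the simplex, Euler's identity shows that the cubic part of the right side is $-2$ times the cubic part of $\mathcal H$. So $\mathcal H$ has degree at most two. After homogenizing,

$$
\mathcal H(p)=\sum_{x,x'}\rho(x,x')\,p_xp_{x'},\qquad\rho(x,x')=2\,\mathcal H\Big(\frac{\delta_x+\delta_{x'}}2\Big).
$$

The kernel $\rho$ does not depend on $F$. It is symmetric, zero on the diagonal, and continuous by A4. Equation (12) becomes $S(P,y)=2\,\mathbb E\rho(X,y)-\mathbb E\rho(X,X')$. Finally,

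$$
-\iint\rho\,d(P-Q)\,d(P-Q)=D(P,Q)\ge0,
$$

so $\rho$ is conditionally negative definite. Thus $S$ has the form (1) on $\mathcal P_f$. ∎

### C.4 Proof of Proposition 6

By Theorem 4, $m=m_T\to\infty$. Take the line experiment $P_\theta=(1-p)\delta_{x_1}+p\,\delta_{x_2}$ with $p=(1+\theta)/6$, and put $\alpha=2\|x_1-x_2\|$.

For $y=x_1$, the estimator (2) equals $\alpha U$, where $U$ is the fraction of pairs of simulations that both equal $x_2$. Hence $\mathbb EU^k=\mathbb E\,p^{J_k}$, where $J_k$ is the size of the union of $k$ independent uniform two-element subsets of $\{1,\dots,m\}$. Drawing the $2k$ indices in turn and counting repeats gives, uniformly in $k$,

$$
\mathbb P(J_k=2k-1)=\frac{2k(k-1)}m+O\Big(\frac{k^4}{m^2}\Big),\qquad
\mathbb P(J_k\le2k-2)=O\Big(\frac{k^4}{m^2}\Big).
$$

Summing the exponential series, we obtain

$$
L(P_\theta,x_1)=\sum_{k\ge0}\frac{(-\alpha)^k}{k!}\,\mathbb E\,p^{J_k}=e^{-\alpha p^2}\Big(1+\frac{2\alpha^2p^3(1-p)}m\Big)+O(m^{-2}).
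$$

The remainder is $O(m^{-2})$ in $C^3$, since $\sum_k\alpha^kk^7/k!$ converges. The formula for $y=x_2$ follows by replacing $p$ with $1-p$. Thus the functions $u_{T,i}''$ are uniformly bounded, and

$$
R_T(\theta)=\frac{\alpha^2}{3m}\,p(1-p)(1-2p)+O(m^{-2}).
$$

At $\theta^*=1/2$ we have $p=1/4$, so the leading coefficient is nonzero. Lemma 7 gives $\sqrt T/m_T\to0$. ∎
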